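# Second-order performance of optimal state estimation in finite-level quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best accuracy obtainable by measuring $n$ copies of a state jointly converges to the Holevo bound. We study the excess over this bound for an arbitrary finite-dimensional model at a strictly positive state, with an arbitrary positive weight matrix. The excess is either $(\kappa+o(1))n^{-1/2}$ with an explicit $\kappa>0$, or of exact order $n^{-2/3}$, or $O(1/n)$. A test on single-copy operators decides which case occurs. In the last case we find the exact coefficient of $1/n$ for a large class of models, including full tomography at any state with simple spectrum. For the qubit this coefficient has a closed form.

## I. Introduction

The accuracy of quantum state estimation depends on how many copies the apparatus can measure at once. Let $\hat C^n(G)$ be the smallest mean square error (MSE), weighted by a matrix $G$, of a locally unbiased estimator on $n$ copies. Then $n\hat C^n(G)$ is the error coefficient of an experiment that processes its sample in blocks of size $n$. It is never smaller than the Holevo bound $C^H(G)$. This paper concerns the excess

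$$\Delta_n=n\hat C^n(G)-C^H(G).$$

Helstrom [1] solved the one-parameter problem by means of the symmetric logarithmic derivative (SLD), and Holevo [2] introduced the multiparameter bound. Hayashi and Matsumoto [3] proved that $\Delta_n\to0$ for mixed qubit models, and that measurements on single copies do not suffice. Attainability was later extended to all finite dimensions [4–6].

The speed of convergence has been studied more recently. Ning [7] gave finite-sample risk bounds for an explicit measurement, and Zhang and Hayashi [8] reduced the computation of $\hat C^n$ by Schur–Weyl duality. Conlon et al. [9] obtained a gap $O(n^{-1/2})$ for the Nagaoka–Hayashi relaxation. Chen [10] treated measurements with prescribed first-moment operators.

The closest result is that of Aziz, Smerzi and Wang [11]. It concerns *compatible* models, in which all commutators of SLDs have mean zero, so that the Holevo bound equals the SLD bound. For these models they proved that $\Delta_n$ is $0$, $\Theta(n^{-1})$ or $\Theta(n^{-1/2})$. They found the coefficient of $n^{-1/2}$ when all optimal observables commute with the state, and the crossover caused by a spectral splitting that shrinks with $n$. Compatibility excludes the full model at every state except the maximally mixed one. In particular, it excludes the main case of [3].

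We remove the compatibility assumption and also compute coefficients at a fixed state. Theorem 2 divides all models into three types:

$$\Delta_n=(\kappa+o(1))\,n^{-1/2},\qquad \Delta_n=\Theta(n^{-2/3}),\qquad \Delta_n=O(n^{-1}).$$

The middle type cannot occur in a compatible model. Theorem 3 identifies $\lim n\Delta_n$ with a finite-dimensional least-squares value $\gamma$ for a large class of models of the third type. For example, for the Bloch vector of a qubit, of length $0<r<1$, we obtain

$$n\hat C^n(I)=3+2r-r^2+\frac{2(1-r)}{r\,n}+o(1/n).$$

The first three terms are the result of [3].

Several of our tools come from earlier work. Lemma 2 extends an identity used in [11] for compatible models, and inequality (8) is a variant of Nagaoka's inequality [12] as used there. Coupling collective observables to oscillators appears in [11, 13, 14]. Adapting a pointer to a preliminary measurement of a commutator appears in [10, 11]. The two formulas for the tail of the crossover in [11] are precursors of our $\kappa$ and $\gamma$.

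Section II derives the lower bounds. Section III describes the Gaussian limit and defines $\gamma$. Section IV gives expansions for collective observables. Section V contains the main theorems, the estimators and the examples. The remaining proofs are in the appendices.

## II. Lower bounds of estimation error

### A. The $n$-copy bound and the Holevo bound

Let $\{\rho_\theta\}$ be a differentiable $d$-parameter family of states on a finite-dimensional space $\mathcal H$. We fix $\theta$, and assume that $\rho=\rho_\theta>0$ and that the derivatives $\partial_j\rho$ are linearly independent.

An estimator on $n$ copies is a POVM on $\mathcal H^{\otimes n}$ with outcome $\hat\theta\in\mathbb R^d$. It is locally unbiased if $\mathrm E\hat\theta^j=\theta^j$ and $\partial_k\mathrm E\hat\theta^j=\delta^j_k$ at $\theta$. For $G>0$, $\hat C^n(G)$ is the infimum of $\mathrm E(\hat\theta-\theta)^TG(\hat\theta-\theta)$ over such estimators. Replacing $\theta$ by $\sqrt G\theta$, we assume $G=I$. Implicit constants may depend on the model and the weight, but not on $n$.

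Let $E_0$ be the real space of Hermitian operators $u$ with $\operatorname{Tr}\rho u=0$. Put

$$\langle u,v\rangle=\operatorname{Tr}\rho u^*v,\qquad s(u,v)=\operatorname{Im}\langle u,v\rangle,\qquad c(u,v)=\tfrac1{2i}[u,v]-s(u,v)I\in E_0 .$$

The radical of $s$ is $\mathfrak z=\{u\in E_0:[u,\rho]=0\}$. With $Z_{jk}=\langle X^j,X^k\rangle$, the Holevo bound is

$$C^H=\min\{\operatorname{tr}\operatorname{Re}Z+\operatorname{tr}|\operatorname{Im}Z|\ :\ X^j\in E_0,\ \operatorname{Tr}\partial_k\rho\,X^j=\delta^j_k\}.\tag{1}$$

### B. Optimal observables and the dual matrix

Let $X$ be the minimizer in (1), and define

$$S=\operatorname{Im}Z,\qquad K=\{v\in\mathbb R^d: v\cdot X\in\mathfrak z\}\subset\ker S,\qquad d_0=\dim K .$$

We write matrices in blocks according to $K\oplus K^\perp$, and $^+$ denotes the pseudoinverse. The following is a normalized form of the known duality for (1) (cf. [2, 15]).

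**Lemma 1.** *The minimizer $X$ is unique. A feasible $X$ is the minimizer if and only if there is a real antisymmetric $B$ with $W:=I+iB\ge0$ and*

$$BS=|S|,\qquad \tfrac12(\rho X^k+X^k\rho)+\tfrac i2\sum_jB_{jk}[\rho,X^j]=\sum_l\Lambda_{kl}\,\partial_l\rho ,\tag{2}$$

*where $\Lambda=\operatorname{Re}Z+|S|$. There is exactly one such $B$ for which the Schur complement*

$$R=W_{KK}-W_{K\perp}W_{\perp\perp}^+W_{\perp K}\ge0$$

*is real.*

For a proof, see Appendix A.1. We use this $B$ throughout. After a rotation of the parameters, $K$ is spanned by the first $d_0$ axes and $R=\operatorname{diag}(R_a)$. Indices $a,b$ refer to $K$, and $\alpha$ refers to $K^\perp$.

For $d$-tuples of vectors put $\langle\eta,\chi\rangle_W=\sum W_{jk}\langle\eta^j,\chi^k\rangle$. With $\Gamma=-W_{\perp\perp}^+W_{\perp K}$, the associated seminorm satisfies

$$\|\eta\|_W^2=\sum_aR_a\|\eta^a\|^2+\|\eta_\perp-\Gamma\eta_K\|^2_{W_{\perp\perp}} .\tag{3}$$

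Write $\operatorname{rank}S=2m$. By (2), $B$ preserves $\ker S$, and $B^2=-I$ on the range of $S$. We call the model *noncritical* if $\|B|_{\ker S}\|<1$. This is equivalent to $\operatorname{rank}W=d-m$, and it implies $R>0$. The model is noncritical whenever $\dim\ker S\le1$ or $\ker S=K$. A compatible model has $B=0$ and $R=I$.

### C. The excess as a distance

By Naimark's theorem, the outcome $t=\sqrt n(\hat\theta-\theta)$ is represented by commuting self-adjoint operators $t^j$ on the copies and an ancilla in a pure state. Let $\Psi$ be the Hilbert–Schmidt vector $\sqrt{\rho^{\otimes n}}$, tensored with the ancilla vector.

Observables act on $\Psi$ from the left. For an operator $F$ on $\mathcal H^{\otimes n}$, we write $F'$ for right multiplication by $F$. It commutes with all observables. With $u_i$ acting on the $i$th copy, put

$$u^{(n)}=n^{-1/2}\sum_{i=1}^nu_i,\qquad x_j=(X^j)^{(n)},\qquad \eta^j=(t^j-x_j)\Psi .$$

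Let $\mathcal V$ be the complex span of $\Psi$ and the vectors $u^{(n)}\Psi$, $u\in E_0$.

**Lemma 2.** *Every locally unbiased estimator satisfies*

$$\mathrm E|t|^2-C^H=\|\eta\|_W^2 .\tag{4}$$

*Suppose that a sequence of estimators, not necessarily locally unbiased, has $\|\eta^j\|=O(1)$, and that the components of the $\eta^j$ in $\mathcal V$ are $O(\varepsilon_n)$ with $\varepsilon_n\to0$. Then*

$$\sqrt{\Delta_n}\le\|\eta\|_W+O(\varepsilon_n).\tag{5}$$

For a proof, see Appendix A.2.

### D. Lower bounds from commutators

We distinguish three types of models.

* **Type I:** $[X^a,X^b]\ne0$ for some $a,b\le d_0$ with $R_a>0$ and $R_b>0$.
* **Type II:** the model is not of type I, but $[X^a,X^b]\ne0$ for some $a,b\le d_0$ with $R_a>0$.
* **Type III:** all other models.

Put $C^{ab}=\frac1{2i}[X^a,X^b]\in\mathfrak z$, and let $\{u_\mu\}$ be an orthonormal basis of $\mathfrak z$. For a standard normal vector $\xi$, define

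$$\Omega^{ab}(\xi)=\sum_\mu\langle u_\mu,C^{ab}\rangle\,\xi_\mu,\qquad \kappa=\mathrm E\operatorname{tr}\big|\sqrt R\,\Omega(\xi)\sqrt R\big| .\tag{6}$$

Thus $\kappa>0$ exactly for type I.

**Lemma 3.** *Let an estimator satisfy $\|\eta\|_W\le1$, and let $a,b\le d_0$. Then*

$$\|\eta^b\|^2\le \mathrm{const}\cdot\|\eta\|_W .\tag{7}$$

*Moreover, every Hermitian $F$ on $\mathcal H^{\otimes n}$ satisfies*

$$\Big|\operatorname{Im}\langle\eta^a,F'\eta^b\rangle+n^{-1/2}\operatorname{Tr}\rho^{\otimes n}(C^{ab})^{(n)}F\Big|\le\|[x_a,F]\|\,\|\eta^b\|+\|[x_b,F]\|\,\|\eta^a\| .\tag{8}$$

**Theorem 1.** *Every model satisfies $\liminf\sqrt n\,\Delta_n\ge\kappa$. Every model of type II satisfies $\liminf n^{2/3}\Delta_n>0$.*

For the proofs, see Appendices A.3 and A.4. The exponent $2/3$ arises as follows. For a noncommuting pair, (8) forces $\|\eta^a\|\|\eta^b\|\gtrsim n^{-1/2}$. In type II, the excess controls $\|\eta^a\|^2$ by (3), but it controls only $\|\eta^b\|^4$ by (7).

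## III. The Gaussian limit and its first correction

We adjoin $M$ oscillators in the vacuum state and include the vacuum in $\Psi$. Put $\Phi(u)=a^*(u)+a(u)$ for $u\in\mathbb C^M$, and $\Phi(u)=u^{(n)}$ for $u\in E_0$. Extend $\Phi$ real-linearly to $E=E_0\oplus\mathbb C^M$.

The space $E$ is a real subspace of the Hilbert space $\mathfrak h=E_0^{\mathbb C}\oplus\mathbb C^M$. We keep the notation $s=\operatorname{Im}\langle\cdot,\cdot\rangle$ and extend $c$ by zero. Then

$$[\Phi(u),\Phi(v)]=2i\,s(u,v)+2i\,n^{-1/2}\Phi(c(u,v)).\tag{9}$$

We use the quantum central limit theorem [16] in the following form, which is obtained by expanding over the copies. The expectation in $\Psi$ of a fixed product of operators $\Phi(u)$ and $(v^{(n)})'$ equals its Wick value up to $O(n^{-1/2})$.

For a real homogeneous polynomial $Y\in\operatorname{Sym}^kE$, let $\Phi(Y)$ be the symmetrically ordered operator. Let $\hat Y$ be the image of $Y$ in the complex space $\operatorname{Sym}^k\mathfrak h$. This space carries the Fock inner product, in which $\langle u_1\cdots u_k,v_1\cdots v_k\rangle$ is the permanent of $(\langle u_i,v_j\rangle)$. For quadratic $Y$, let $\Phi_0(Y)$ be $\Phi(Y)$ minus its mean. Wick's formula gives

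$$\langle\Phi_0(Y)\Psi,\Phi_0(\tilde Y)\Psi\rangle\to\langle\hat Y,\hat{\tilde Y}\rangle .$$

Following Holevo [2], choose $A^j\in\mathbb C^m$ with $\langle A^j,A^k\rangle=(|S|-iS)_{jk}$, and put

$$T^j=X^j+A^j\in E_1:=E_0\oplus\mathbb C^m .$$

Then $s(T^j,T^k)=0$ and $T^a=X^a$. The $T^\alpha$ are linearly independent modulo $\mathfrak z$. By (2),

$$\|A\|_W^2=\operatorname{tr}|S|-\operatorname{tr}BS=0.\tag{10}$$

Let $\nabla_u$ be the derivation of $\operatorname{Sym}E$ with $\nabla_uv=s(u,v)$, and put $\nabla_j=\nabla_{T^j}$. Note that $\nabla_a=0$. By (9), the operators $\Phi(T^j)+n^{-1/2}\Phi_0(Y^j)$ commute to order $n^{-1/2}$ exactly when

$$\nabla_jY^k-\nabla_kY^j=-c(X^j,X^k)\quad\text{for all }j,k.\tag{11}$$

We therefore define

$$\gamma=\min\{\|\hat Y\|_W^2\ :\ Y^j\in\operatorname{Sym}^2E_1\text{ satisfy (11)}\}.\tag{12}$$

This is a finite-dimensional least-squares problem determined by one copy. Section V.B shows that it is feasible when the $X^a$ commute.

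**Remark 1.** If $R_a>0$ and $[X^a,X^j]\neq0$ for some $j$, then $\gamma>0$. Indeed, $\nabla_jY^a=c(X^a,X^j)$ is a nonzero element of $E_0$. On the other hand, $\hat Y^a=0$ would force $Y^a\in\operatorname{Sym}^2\mathbb C^m$.

## IV. Asymptotic behavior of collective observables

We now develop the estimates needed to produce observables that commute exactly. Let $N_{\rm osc}$ be the number of oscillator quanta, and put

$$N=1+N_{\rm osc}+\sum_{i=1}^n\big(1-|\sqrt\rho\rangle\langle\sqrt\rho|\big)_i ,$$

where the projection acts on the Hilbert–Schmidt space of one copy. Thus $N\Psi=\Psi$.

We write $L_n=\mathcal O(\epsilon_n)$ if for each $k$ there are $l$ and $C$, independent of $n$, such that

$$\|N^kL_n\phi\|\le C\epsilon_n\|N^l\phi\|\qquad\text{for all }\phi\in\textstyle\bigcap_p\operatorname{Dom}N^p .$$

Orders multiply under products. Every field $\Phi(u)$ is $\mathcal O(1)$ (Appendix B.1). So is a smooth function of commuting oscillator quadratures, provided that its derivatives have polynomial bounds independent of $n$. This is the continuity of multiplication on Schwartz space.

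Let $\Pi$ be the projection onto $N_{\rm osc}\le n$. For a symmetric operator $H$ on the copies and oscillators, put $\mathsf U(H)=\exp(i\Pi H\Pi)$. A *Gaussian circuit* is a fixed finite product of unitaries $\mathsf U(\Phi(H))$ with $H\in\operatorname{Sym}^2E$.

**Lemma 4.** *(i) Let $H=\mathcal O(\epsilon)$ with $n^{-1/2}\le\epsilon\le n^{-1/6}$, and let $V=\mathsf U(H)$. Every $L=\mathcal O(1)$ satisfies*

$$V^*LV=L+i[L,H]+\mathcal O(\epsilon^2).$$

*(ii) A Gaussian circuit $U$ and its inverse are $\mathcal O(1)$, and*

$$U^*\Phi(u)U=\Phi(\mathcal Su)+n^{-1/2}\Phi(Y_u)+\mathcal O(n^{-1}).\tag{13}$$

*Here $Y_u\in\operatorname{Sym}^2E$ does not depend on $n$, and $\mathcal S$ is the corresponding product of the maps $\exp(u\mapsto-2\nabla_uH)$. The map $\mathcal S$ preserves $s$ and fixes $\mathfrak z$ pointwise.*

**Lemma 5.** *Let $f_1,\dots,f_l\in E$ be linearly independent modulo $\mathfrak z$, with $s(f_i,f_j)=0$. Adjoin $l$ new oscillators, with position and momentum vectors $q_i,p_i$ such that $s(q_i,p_j)=\delta_{ij}$. Then some Gaussian circuit has $\mathcal Sq_i=f_i$ for all $i$.*

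For the proofs, see Appendix B.

## V. Estimation in finite-level systems

### A. The three types

**Theorem 2.** *For every model as in Section II.A and every $G>0$,*

$$\Delta_n=\begin{cases}(\kappa+o(1))\,n^{-1/2}&\text{for type I},\\ \Theta(n^{-2/3})&\text{for type II},\\ O(n^{-1})&\text{for type III}.\end{cases}$$

*Proof.* The lower bounds are Theorem 1. We construct estimators that attain the upper bounds. Put $\epsilon=n^{-1/6}$ for type II, and $\epsilon=n^{-1/4}$ otherwise.

*Step 1: oscillators.* In type I, fix $\beta>0$ and take unit vectors $o_\mu$ in separate new oscillators. Lemma 5 gives further oscillators, with position vectors $q_\alpha$ and $y_\mu$, and a Gaussian circuit $U$ such that

$$\mathcal Sq_\alpha=T^\alpha,\qquad \mathcal Sy_\mu=u_\mu+\beta o_\mu .$$

In types II and III we omit $o_\mu$ and $y_\mu$. We write $y$ for the commuting operators $\Phi(y_\mu)$.

Finally, we adjoin *pointer* oscillators with quadratures $[Q_a,P_b]=2i\delta_{ab}$ and $P_a|0\rangle=iQ_a|0\rangle$. The circuit $U$ conserves the number of pointer quanta.

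*Step 2: the directions in $K$.* For a real positive matrix $\Sigma$, which may be a function of $y$, put $h=\frac12n^{-1/2}\Sigma^{-1/2}P$. We use the Arthurs–Kelly type observables [17]

$$\tau^a=e^{i\sqrt n\,h\cdot x}(\Sigma^{1/2}Q)_a\,e^{-i\sqrt n\,h\cdot x}=(\Sigma^{1/2}Q)_a+\Big(\int_0^1e^{i\lambda h\cdot X}X^ae^{-i\lambda h\cdot X}d\lambda\Big)^{(n)} .$$

They commute with each other and with $\tau^\alpha:=\Phi(q_\alpha)$. We choose $\Sigma$ as follows.

* **Type I.** Fix $\delta>0$, and put $R_\delta=R+\delta I$ and $\Omega_\delta=R_\delta^{1/2}\Omega(y)R_\delta^{1/2}$. Take $\Sigma=n^{-1/2}\Sigma_0(y)$, where
$$\Sigma_0=\tfrac12R_\delta^{-1/2}(\Omega_\delta^T\Omega_\delta+\delta I)^{1/2}R_\delta^{-1/2}.$$
This matrix is bounded below, so $\Sigma_0^{\pm1/2}$ have polynomially bounded derivatives.
* **Type II.** Take $\Sigma$ diagonal, with entries $n^{-2/3}$ where $R_a>0$ and $n^{-1/3}$ where $R_a=0$.
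* **Type III.** Use pointers only where $R_a=0$, with $\Sigma=n^{-1/2}I$. Where $R_a>0$, put $\tau^a=x_a$, which commutes with every $x_b$.

In each case $h=\mathcal O(\epsilon)$. The integral above is a $\mathfrak z$-valued function of $h$ with bounded derivatives. Taylor's formula gives

$$\tau^a=x_a+\nu^a+\mathcal O(\epsilon^2),\qquad \nu^a=(\Sigma^{1/2}Q)_a+\sum_b(C^{ab})^{(n)}h_b=\mathcal O(\epsilon).\tag{14}$$

In type III, $\nu^a=0$ where $R_a>0$.

*Step 3: correlated noise in the other directions.* By (3), the other components should carry the noise $\Gamma\nu$. Since $\Gamma$ is complex, let $\tilde\nu^a$ be obtained from $\nu^a$ by the substitution $(Q,P)\to(P,-Q)$. On vectors with the pointers in the vacuum, $\tilde\nu^a$ acts as $i\nu^a$. Define

$$\nu^\alpha=\sum_a(\operatorname{Re}\Gamma_{\alpha a}\,\nu^a+\operatorname{Im}\Gamma_{\alpha a}\,\tilde\nu^a),\qquad H=-\tfrac12\sum_\alpha\Phi(p_\alpha)\nu^\alpha,\qquad V=\mathsf U(H).$$

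Our estimator is the commuting family $t^j=U^*V^*\tau^jVU$.

We have $i[\tau^\alpha,H]=\nu^\alpha$. Also $[x_a,H]=\mathcal O(\epsilon n^{-1/2})$ by (9), so that $[\tau^a,H]=\mathcal O(\epsilon^2)$. Lemma 4 and (14) now give

$$\eta^j=\Phi(A^j)\Psi+\zeta^j+O(\epsilon^2),\qquad \zeta^j=U^*\nu^jU\Psi,\qquad \zeta_\perp=\Gamma\zeta_K .$$

The vectors $\Phi(A^j)\Psi$ and $\zeta^j$ contain an oscillator quantum, so they are orthogonal to $\mathcal V$. By (3), (5) and (10),

$$\sqrt{\Delta_n}\le\Big(\sum_aR_a\|\zeta^a\|^2\Big)^{1/2}+O(\epsilon^2).\tag{15}$$

*Step 4: evaluation.* In type III the sum in (15) vanishes, so $\Delta_n=O(1/n)$.

In type II, let $R_a>0$. Then $C^{ab}\neq0$ only if $R_b=0$, and in that case $h_b=\mathcal O(n^{-1/3})$. Hence $\nu^a=\mathcal O(n^{-1/3})$ and $\Delta_n=O(n^{-2/3})$.

In type I, we have $n^{1/4}\nu=\Sigma_0^{1/2}Q+\frac12C^{(n)}\Sigma_0^{-1/2}P$. By (13),

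$$\|\Phi(u_\mu-y_\mu)U\Psi\|\to\beta .$$

Replacing $C^{(n)}$ by $\Omega(y)$ therefore changes $n^{1/4}\zeta^a$ by at most $c_\delta\beta+o(1)$, where $c_\delta$ does not depend on $\beta$. After this replacement, evaluation in the pointer vacuum turns $\sqrt n\sum_aR_a\|\zeta^a\|^2$ into

$$\mathrm E\Big[\operatorname{tr}R\Sigma_0+\tfrac14\operatorname{tr}R\,\Omega\Sigma_0^{-1}\Omega^T\Big]\le\mathrm E\operatorname{tr}(\Omega_\delta^T\Omega_\delta+\delta I)^{1/2}.$$

The expectation is over the law of $y$ in the state $U\Psi$. By (13), all moments of this law converge to those of $N(0,(1+\beta^2)I)$. Letting $n\to\infty$, then $\beta\to0$, and then $\delta\to0$, we obtain $\limsup\sqrt n\,\Delta_n\le\kappa$. ∎

### B. The coefficient of $1/n$

**Theorem 3.** *Assume that the model is noncritical and that the $X^a$, $a\le d_0$, commute. Then $\liminf n\Delta_n\ge\gamma$. Moreover,*

$$\Delta_n=\frac\gamma n+o(1/n)\tag{16}$$

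*if either (a) $d_0\le1$, or (b) $d=(\dim\mathcal H)^2-1$ and $\rho$ has simple spectrum.*

All the hypotheses hold automatically in case (b), where $\ker S=K$. They also hold whenever $\operatorname{rank}S\ge d-1$.

*Proof.* The lower bound is proved in Appendix C. Here we show that (12) is feasible and construct the estimators.

Let $U$ be a Gaussian circuit with $\mathcal Sq_\alpha=T^\alpha$. The operators $U^*x_aU$ and $U^*\Phi(q_\alpha)U$ commute. After subtracting their means, (13) gives an estimator

$$t_0^j=\Phi(T^j)+n^{-1/2}\Phi_0(Y_0^j)+\mathcal O(n^{-1}),\qquad Y_0^j\in\operatorname{Sym}^2E.\tag{17}$$

Expanding $[t_0^j,t_0^k]\Psi=0$ shows that $Y_0$ satisfies (11).

The orthogonal projection $E\to E_1$ commutes with the $\nabla_j$, so it maps $Y_0$ to a feasible point of (12). Let $Y_*$ be a minimizer of (12). Its first-order optimality gives

$$\operatorname{Re}\langle\hat Y_0,\hat Y_*\rangle_W=\gamma.\tag{18}$$

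We now deform $t_0$ so that $Y_0$ becomes $Y_*$. The difference $Y=Y_*-Y_0$ satisfies $\nabla_jY^k=\nabla_kY^j$. In particular, $\nabla_\alpha Y^a=0$. We first correct the components in $K$.

*Case (a).* There is nothing to do if $d_0=0$. If $d_0=1$, the polynomial $\mathcal S^{-1}Y^1$ does not contain the $p_\alpha$. Let $\Pi_0$ be the projection onto at most $n$ quanta in the ancilla $\mathbb C^m$. Replace $x_1$ by

$$x_1+n^{-1/2}\Pi_0\,\Phi(\mathcal S^{-1}Y^1)\,\Pi_0 .$$

This is a function of the $\Phi(q_\alpha)$ whose values are finite Hermitian matrices. Hence it is self-adjoint and commutes with them. By (13), the replacement adds $Y^1$ to $Y_0^1$.

*Case (b).* We use a different circuit. Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of $\rho$. For $k<l$ put $\mathsf a_{kl}=(\lambda_k-\lambda_l)^{-1/2}(|k\rangle\langle l|)^{(n)}$, and take new oscillators with annihilators $\mathsf b_{kl}$. Let

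$$U=\mathsf U\Big(\tfrac\pi2\sum_{k<l}(\mathsf a_{kl}^*\mathsf b_{kl}+\mathsf b_{kl}^*\mathsf a_{kl})\Big).$$

Its map $\mathcal S$ exchanges the two sets of modes up to phases. Thus $\mathcal S^{-1}T^j$ is the sum of a diagonal operator and an oscillator vector. The operators $U^*\Phi(\mathcal S^{-1}T^j)U$ therefore commute, and they again have the form (17).

Put $\mathcal N^a=\sum_{k<l}(X^a_{ll}-X^a_{kk})\mathsf b_{kl}^*\mathsf b_{kl}$, and use the same letter for the corresponding quadratic polynomial. Since $U$ commutes with $\sqrt n\,x_a+\mathcal N^a$,

$$Y_0^a=\mathcal N^a-\mathcal S\mathcal N^a,\qquad \mathcal S\mathcal N^a\in\operatorname{Sym}^2E_0 .$$

As $\nabla_j\mathcal N^a=0$ and $\hat{\mathcal N}^a=0$, we may replace $Y_*^a$ by $Y_*^a+\mathcal N^a$. This changes neither (11) nor the cost, and it gives $Y^a\in\operatorname{Sym}^2E_1$. Define

$$T^\perp=\{u\in E_1:s(T^j,u)=0\text{ for all }j\}.$$

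Since $\nabla_jY^a=0$, we have $Y^a\in\operatorname{Sym}^2T^\perp$. In the present case $\dim T^\perp=d$, so $T^\perp$ is spanned by the $T^j$. Hence $Y^a=f^a(T)$ for a quadratic form $f^a$. The classical processing $t_0^a\mapsto t_0^a+n^{-1/2}f^a(t_0)$ makes the correction.

*The other components.* The $\nabla_\alpha$ are linearly independent constant vector fields. The polynomial Poincaré lemma gives $H\in\operatorname{Sym}^3E$ with $\nabla_\alpha H=Y^\alpha$. Conjugate the whole family by $\mathsf U(-\frac12n^{-1/2}\Phi(H))$. By Lemma 4(i), this adds $\nabla_jH$ to the $j$th quadratic term, so it leaves the terms in $K$ unchanged.

After centering, we have an estimator with

$$\eta^j=\Phi(A^j)\Psi+n^{-1/2}\Phi_0(Y_*^j)\Psi+O(1/n).$$

Third moments of the fields are $O(n^{-1/2})$, so the components in $\mathcal V$ are $O(1/n)$. Now (5) and (10) give $\limsup n\Delta_n\le\gamma$. ∎

### C. The two-level system

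For a mixed qubit state $\rho\ne I/2$, the space $\mathfrak z$ is one-dimensional. Hence every model at such a state has $\Delta_n=O(1/n)$, and every noncritical one satisfies (16). For the full model we can evaluate $\gamma$.

**Corollary 1.** *Let $\rho_\theta=\frac12(I+\theta\cdot\sigma)$, where $\sigma$ denotes the Pauli matrices, and let $\theta=(0,0,r)$ with $0<r<1$. Let $\tilde G$ be the upper left $2\times2$ block of $G>0$, and put $\mathsf V=I+r\sqrt{\det\tilde G}\,\tilde G^{-1}$. Then*

$$n\hat C^n(G)=\operatorname{tr}G-r^2G_{33}+2r\sqrt{\det\tilde G}+\frac\gamma n+o(1/n),$$

$$\gamma=\frac{\det G}{\det\tilde G}\cdot\frac{1-r^2}{r^2}\Big(1-\frac{1-r^2}2\operatorname{tr}\mathsf V^{-2}\Big).\tag{19}$$

For a proof, see Appendix D.1.

**Remark 2.** For $G=I$, (19) gives $\gamma=2(1-r)/r$. The locally unbiased estimator of [3] estimates $r$ from the total spin alone. As computed there, this costs $(1-r^2)/r^2$ at second order, which is strictly larger. At $r=0$ the model is of type I, with $\kappa=4\sqrt{2/\pi}$ for $G=I$. This agrees with [11] and with the Fisher information of the covariant measurement in [3].

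### D. A three-level family exhibiting all types

Put $\mathsf x_{kl}=|k\rangle\langle l|+|l\rangle\langle k|$ and $\mathsf y_{kl}=-i|k\rangle\langle l|+i|l\rangle\langle k|$. For a known constant $\omega\ge0$, consider

$$\rho_\theta=\tfrac14\operatorname{diag}(1,1,2)+\tfrac{\theta^1}2\mathsf x_{12}+\theta^2\big(\tfrac12\mathsf y_{12}+\tfrac\omega4\mathsf y_{13}\big)+\tfrac{\theta^3}2\mathsf x_{13}.$$

**Corollary 2.** *At $\theta=0$ and $G=I$,*

$$\Delta_n=\begin{cases}\big(2\sqrt{(1-\omega^2)/\pi}+o(1)\big)\,n^{-1/2},&0\le\omega<1,\\ \Theta(n^{-2/3}),&\omega=1,\\ (\gamma+o(1))\,n^{-1}\ \text{ with }\gamma>0,&\omega>1.\end{cases}$$

For a proof, see Appendix D.2. The state, the optimal observables and the Holevo bound $7/4$ are the same for all $\omega\le1$. The change of exponent is caused by the dual matrix alone.

## VI. Discussion

We have classified the approach to the Holevo bound for all strictly positive finite-dimensional models. For the three types, an excess $\varepsilon$ is reached with blocks of size about $\kappa^2\varepsilon^{-2}$, $\Theta(\varepsilon^{-3/2})$ and $O(\varepsilon^{-1})$, respectively. Both slow rates require a degenerate eigenvalue of $\rho$.

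The results are local. They concern a fixed state and locally unbiased estimators, and the remainders are not uniform near spectral degeneracies. They do not describe the second-order risk of biased estimators, such as the covariant estimator of [3].

We have not determined the constant for type II. For type III models outside the scope of (16), we have the bound $O(1/n)$ and, if the model is noncritical, the lower bound $\gamma$. When (16) holds with $\gamma=0$, it gives only $\Delta_n=o(1/n)$.

## Appendix A: Proofs for Section II

### 1. Proof of Lemma 1

Let $W=I+iB\ge0$, which means $\|B\|\le1$. For Hermitian $Y^j$, the operator $\sum W_{jk}Y^jY^k$ is positive. Hence

$$q_B(Y):=\sum_{jk}W_{jk}\operatorname{Tr}\rho Y^jY^k\ge\lambda_{\min}(\rho)\sum_j\operatorname{Tr}(Y^j)^2 .\tag{A1}$$

We also have $q_B(X)=\operatorname{tr}\operatorname{Re}Z+\operatorname{tr}BS$. Its maximum over $B$ is the objective of (1), and it is attained exactly when $BS=|S|$. The minimax theorem and (A1) give a saddle point and the uniqueness of $X$.

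The second equation in (2) is the Lagrange condition for minimizing $q_B$. The multiplier for $\operatorname{Tr}\rho X^k=0$ vanishes, as one sees by taking the trace. Pairing with $X^l$ gives $\Lambda=\operatorname{Re}Z+BS$. Thus (2) characterizes the saddle points.

By (2), the operators $\sum_jB_{jk}[\rho,X^j]$ are uniquely determined. Hence $B$ is unique apart from $B_{KK}$, which does not enter (2). Subtract from $B_{KK}$ the imaginary part of the Schur complement. This replaces that complement by its real part, which is positive semidefinite. So $W\ge0$ is preserved, and no other choice makes the complement real. ∎

### 2. Proof of Lemma 2

Let $\bar t^k$ be the first-moment operator of $t^k$ on $\mathcal H^{\otimes n}$. Put $D_l=\rho^{-1/2}\partial_l\rho\,\rho^{-1/2}\in E_0$ and

$$\mathsf M_{kl}=n^{-1/2}\operatorname{Tr}\partial_l(\rho^{\otimes n})\,\bar t^k=\langle(D_l^{(n)})'\Psi,t^k\Psi\rangle .\tag{A2}$$

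Local unbiasedness means $\mathrm Et=0$ and $\mathsf M=I$.

Summing (2) over the copies shows that it holds with $\rho^{\otimes n}$, $x_j$ and $n^{-1/2}\partial_l(\rho^{\otimes n})$ in place of $\rho$, $X^j$ and $\partial_l\rho$. Therefore

$$\operatorname{Re}\langle x\Psi,t\Psi\rangle_W=\sum_{kl}\Lambda_{kl}\mathsf M_{kl},$$

which equals $C^H$ when $\mathsf M=I$. Also $\|x\Psi\|_W^2=C^H$. Since the $t^j$ commute, $\|t\Psi\|_W^2=\mathrm E|t|^2$. This proves (4).

For the second claim, note that

$$\mathrm Et^k=\langle\Psi,\eta^k\rangle,\qquad \mathsf M_{kl}-\delta_{kl}=\langle(D_l^{(n)})'\Psi,\eta^k\rangle,$$

and that $(D_l^{(n)})'\Psi\in\mathcal V$. Both quantities are thus $O(\varepsilon_n)$. Passing to the locally unbiased estimator $\mathsf M^{-1}(t-\mathrm Et)$ changes $\eta$ by $O(\varepsilon_n)$, and (4) gives (5). ∎

### 3. Proof of Lemma 3

For Hermitian $F$, the number $\langle F'\Psi,\eta^j\rangle$ is real, because $t^j$ and $x_j$ commute with $F'$. The pairing

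$$\langle(u^{(n)})'\Psi,v^{(n)}\Psi\rangle=\operatorname{Tr}u\sqrt\rho\,v\sqrt\rho$$

is real and nondegenerate on $E_0$. It follows that the projection of $\eta^j$ onto $\mathcal V\ominus\mathbb C\Psi$ equals $(Y^j)^{(n)}\Psi$ with a *Hermitian* $Y^j\in E_0$. Since $q_B(Y)\le\|\eta\|_W^2$, (A1) gives $Y^j=O(\|\eta\|_W)$.

Expand $\operatorname{Im}\langle t^b\Psi,t^j\Psi\rangle=0$ and use $X^b\in\mathfrak z$. This gives

$$\operatorname{Im}\langle\eta^b,\eta^j\rangle=-s(Y^b,X^j)=O(\|\eta\|_W).$$

Moreover, $\|(W\eta)^b\|\le\|\eta\|_W$ because $W_{bb}=1$. Hence

$$\|\eta^b\|^2=\operatorname{Re}\langle\eta^b,(W\eta)^b\rangle+\sum_jB_{bj}\operatorname{Im}\langle\eta^b,\eta^j\rangle\le\|\eta^b\|\,\|\eta\|_W+O(\|\eta\|_W).$$

This proves (7).

Next, expand $\operatorname{Im}\langle t^a\Psi,F't^b\Psi\rangle=0$ into four terms. The operators $x_a$ and $(C^{ab})^{(n)}$ commute with $\rho^{\otimes n}$. Therefore

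$$\operatorname{Im}\langle x_a\Psi,F'x_b\Psi\rangle=n^{-1/2}\operatorname{Tr}\rho^{\otimes n}(C^{ab})^{(n)}F,\qquad \langle x_a\Psi,F'\eta^b\rangle=\langle(x_aF)'\Psi,\eta^b\rangle .$$

In the last expression, only the anti-Hermitian part $\frac12[x_a,F]$ contributes to the imaginary part. The other cross term is treated in the same way. This proves (8). ∎

### 4. Proof of Theorem 1

Take locally unbiased estimators with $\|\eta\|_W^2\le\Delta_n+n^{-2}$. It suffices to consider subsequences along which $\|\eta\|_W\to0$. By (7), all $\eta^a$ then tend to zero.

The inner product on $\mathfrak z$ is invariant under $u\mapsto i[v,u]$ for $v\in\mathfrak z$. Hence $\mathcal C=\sum_\mu(u_\mu^{(n)})^2$ commutes with every $u_\mu^{(n)}$. Fix $L>0$, and let $\chi_L$ be the spectral projection onto $\mathcal C\le L^2$. On its range, the $u_\mu^{(n)}$ are bounded by $L$, and their commutators are $O(n^{-1/2})$ in norm.

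For a matrix $f$ of real polynomials, let $F_{ab}=f_{ab}(u^{(n)})\chi_L$ in symmetric order. These operators have three properties.

1. We have $\|[x_{a'},F_{ab}]\|=O(n^{-1/2})$ for every $a'\le d_0$.

2. The block matrix $(F'_{ab})$ has norm at most $\sup_{|\xi|\le L}\|f(\xi)\|+o(1)$. To see this, pass to the C\*-algebra of bounded sequences modulo null sequences. There the $(u_\mu^{(n)}\chi_L)'$ commute, and their joint spectrum lies in the ball of radius $L$.

3. We have $\operatorname{Tr}\rho^{\otimes n}(C^{ab})^{(n)}F_{ab}\to\mathrm E[\Omega^{ab}f_{ab}1_{|\xi|\le L}]$. Indeed, the mixed moments of the $u_\mu^{(n)}$ converge to those of $\xi$, and the indicator can be approximated by polynomials in $L^2$ of the chi-square law.

Multiply (8) by $\sqrt{R_aR_b}$, take $F=F_{ab}$, and sum over $a,b$. If $\|f\|\le1$ on the ball, these properties and (3) give

$$(1+o(1))\|\eta\|_W^2\ge n^{-1/2}\Big(\mathrm E\big[\operatorname{tr}(\tilde\Omega^Tf)\,1_{|\xi|\le L}\big]-o(1)\Big),\qquad\tilde\Omega=\sqrt R\,\Omega\sqrt R .$$

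Approximate $\tilde\Omega(\tilde\Omega^T\tilde\Omega+\delta I)^{-1/2}$ uniformly on the ball by such $f$. Letting $\delta\to0$ and $L\to\infty$ proves the first claim.

For type II, choose $a,b$ with $R_a>0$ and $C^{ab}\ne0$. Use the single polynomial $f=\Omega^{ab}$ and $L=1$. Then (8) gives $\|\eta^a\|\|\eta^b\|\ge c_0n^{-1/2}$ for large $n$, with $c_0>0$. By (3) and (7), the left side is $O(\|\eta\|_W^{3/2})$. Hence $\|\eta\|_W^2\ge c_1n^{-2/3}$ with $c_1>0$. ∎

## Appendix B: Proofs for Section IV

### 1. Proof of Lemma 4

The argument follows the number-operator method of mean-field dynamics (see, e.g., [18]).

Decompose left multiplication by $u\in E_0$ relative to the vector $\sqrt\rho$. It has a creation part, an annihilation part, and a part acting on the orthogonal complement. On the sector with $k\le n$ excited copies, their contributions to $u^{(n)}$ have norms $O(\sqrt{k+1})$, $O(\sqrt k)$ and $O(k/\sqrt n)$.

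Hence every $\Phi(u)$ changes $N$ by at most one, and $\Phi(u)N^{-1/2}$ is bounded uniformly in $n$. Also $1-\Pi=\mathcal O(n^{-l})$ for every $l$, and $N\le2n+1$ on the range of $\Pi$.

(i) Expand $\mathsf U(\lambda H)\phi$, $|\lambda|\le1$, in powers of $\Pi H\Pi$ to order $k_0\geq1$. The remainder lies in the range of $\Pi$ and has norm at most $C\epsilon^{k_0}\|N^l\phi\|$. For $k_0\ge6k$, this absorbs the factor $(2n+1)^k$ coming from $N^k$. Thus $\mathsf U(\lambda H)=\mathcal O(1)$ uniformly in $\lambda$. Taylor's formula with integral remainder for $\mathsf U(\lambda H)^*L\,\mathsf U(\lambda H)$ proves the claim.

(ii) For quadratic $H$, the operator $\Pi\Phi(H)\Pi$ changes $N$ by at most two, and its product with $N^{-1}$ is uniformly bounded. Therefore

$$|\langle\phi,[N^{2k},\Pi\Phi(H)\Pi]\phi\rangle|\le C_k\|N^k\phi\|^2 .$$

Gronwall's inequality shows that $U_\lambda=\mathsf U(\lambda\Phi(H))$ is $\mathcal O(1)$ for $|\lambda|\le1$. By (9),

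$$i[\Phi(u),\Phi(H)]=\Phi(-2\nabla_uH)+n^{-1/2}\Phi(\tilde Y_u),$$

where $\tilde Y_u\in\operatorname{Sym}^2E$ is linear in $u$. Let $\mathcal S_\lambda$ be the flow generated by $u\mapsto-2\nabla_uH$. It preserves $s$ and fixes $\mathfrak z$. Duhamel's formula gives

$$U_1^*\Phi(u)U_1=\Phi(\mathcal S_1u)+n^{-1/2}\int_0^1U_\lambda^*\,\Phi(\tilde Y_{\mathcal S_{1-\lambda}u})\,U_\lambda\,d\lambda+\mathcal O(n^{-1}).$$

The same formula for $U_\lambda$ shows that $U_\lambda^*\Phi(Y)U_\lambda=\Phi(\mathcal S_\lambda Y)+\mathcal O(n^{-1/2})$ for quadratic $Y$. Substitution proves (13) for one factor. The form (13) is stable under composition. ∎

### 2. Proof of Lemma 5

Call a family isotropic if $s$ vanishes on its span. Let $(e_i)$ and $(\tilde e_i)$ be isotropic with $s(e_i,\tilde e_j)=\delta_{ij}$. The family $w_i=e_i-\tilde e_i$ is isotropic, and $s(w_i,e_j)=\delta_{ij}$. The polynomial $H=-\frac14\sum w_i^2$ therefore gives

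$$\mathcal Su=u-\sum_is(w_i,u)w_i,\qquad \mathcal Se_j=\tilde e_j .$$

By the independence assumption, the original space $E$ contains $f_i^*$ with $s(f_i^*,f_j)=\delta_{ij}$. Adding suitable combinations of the $f_j$ makes $(f_i^*)$ isotropic. Apply the preceding step first to $(q_i)$ and $(p_i+f_i^*)$, and then to $(p_i+f_i^*)$ and $(f_i)$. ∎

## Appendix C: Proof of the lower bound in Theorem 3

We show that all nearly optimal estimators have the same leading correlation with $Y_*$.

### 1. Admissible sequences

Call a sequence of estimators *admissible* if $\mathrm Et=0$, every moment of $t$ is bounded in $n$, and $\|\eta\|_W=O(n^{-1/2})$. The sequence $t_0$ of (17) is admissible.

There is also an admissible locally unbiased sequence with $\|\eta\|_W^2\le\Delta_n+n^{-2}$. To obtain it, take a nearly optimal POVM, with Fisher information $n\mathsf F$. Replace its estimate by $\mathsf F^{-1}$ applied to $n^{-1/2}$ times the score. By the classical Cramér–Rao inequality, this does not increase the error, and $\mathsf F^{-1}$ is bounded.

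As in (A2), the $l$th normalized score is the conditional expectation of $(D_l^{(n)})'$ given the outcome. Jensen's inequality bounds all its moments. Finally, $\Delta_n=O(1/n)$ by Theorem 2.

### 2. Limiting moments

Let $\mathcal E$ be the real space spanned by symbols $t^j$ and a copy $E_0'=\{u'\}$ of $E_0$. They are represented by the operators $t^j$ and $(u^{(n)})'$. Conjugation in $\mathcal E^{\mathbb C}$ corresponds to the adjoint.

Each commutator is a constant plus $n^{-1/2}$ times an element of $(E_0')^{\mathbb C}$, and neither part depends on the estimator. For an admissible sequence, every fixed word applied to $\Psi$ has bounded norm. Put

$$\pi^k=t^k-(\rho^{-1/2}X^k\rho^{1/2})',\qquad \ell^j=\sum_kW_{jk}\pi^k,\qquad \mathcal L=\operatorname{span}_{\mathbb C}\{\ell^j\}.$$

Then $\pi^k\Psi=\eta^k$, so $\|\ell\Psi\|=O(n^{-1/2})$ for $\ell\in\mathcal L$.

Since $\operatorname{Re}W=I$, we have $\mathcal E^{\mathbb C}=\mathcal L+\bar{\mathcal L}+(E_0')^{\mathbb C}$. In any word, move factors from $\mathcal L$ to the right and factors from $\bar{\mathcal L}$ to the left. Induction on the length shows that the expectation of the word has a limit, and that this limit is the same for all admissible sequences.

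Evaluating on $t_0$, we find that the limits are given by Wick's formula. The two-point function is $\langle\bar e\,f\rangle\to\langle Je,Jf\rangle$, where

$$J:\mathcal E^{\mathbb C}\to\mathfrak h_1:=E_0^{\mathbb C}\oplus\mathbb C^m,\qquad Jt^j=T^j,\qquad Ju'=\rho^{1/2}u\rho^{-1/2}.$$

The map $J$ is onto, and $J\mathcal L=0$ by (10). Noncriticality gives $\dim\mathcal L=d-m$, and hence $\ker J=\mathcal L$.

A real element $v\cdot t-u'$ of $\ker J$ satisfies $u=\rho^{-1/2}(v\cdot X)\rho^{1/2}$. This operator is Hermitian only if $v\in K$. Therefore

$$\mathcal L\cap\bar{\mathcal L}=\operatorname{span}_{\mathbb C}\{\pi^a\},\qquad\bar\pi^a=\pi^a.\tag{C1}$$

Let $e_k$ be the coefficient of $t^k$ in $e\in\mathcal E^{\mathbb C}$. Checking on generators gives

$$\langle J\bar e,u\rangle-\langle u,Je\rangle=2i\sum_ke_k\,s(T^k,u)\qquad(u\in E_1).\tag{C2}$$

### 3. A polynomial identity

Extend $J$ to a homomorphism of commutative polynomial algebras. Its kernel is the ideal $(\mathcal L)$. Choose complex quadratics $\Xi^j$ with $J\Xi^j=\hat Y_*^j$, and define the real cubic

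$$\mathcal P=\sum_j(\bar\ell^j\,\Xi^j+\ell^j\,\bar\Xi^j).$$

We claim that

$$\mathcal P\in\operatorname{Sym}^3E_0'+(\bar{\mathcal L})(\mathcal L).\tag{C3}$$

For $H\in\operatorname{Sym}^3E_1$, adding $\nabla H=(\nabla_jH)_j$ to $Y_*$ preserves (11). Optimality gives $\operatorname{Re}\langle\hat Y_*,\widehat{\nabla H}\rangle_W=0$. In the Fock inner product, the adjoint of multiplication by $v$ is the derivation $u\mapsto\langle v,u\rangle$. Hence (C2) gives

$$\langle J\mathcal P,\hat H\rangle=2i\langle\hat Y_*,\widehat{\nabla H}\rangle_W\in\mathbb R .$$

The vectors $\hat H$ include the complex subspace $\mathbb C^m\cdot\operatorname{Sym}^2\mathfrak h_1$. Thus $J\mathcal P$ is orthogonal to this subspace and lies in $\operatorname{Sym}^3E_0^{\mathbb C}$. The pairing of $JE_0'$ with $E_0$ is real and nondegenerate. It follows that $J\mathcal P=J\mathcal P_0$ for a real $\mathcal P_0\in\operatorname{Sym}^3E_0'$.

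Since $\mathcal P-\mathcal P_0$ is real, it belongs to

$$(\mathcal L)\cap(\bar{\mathcal L})=(\mathcal L\cap\bar{\mathcal L})+(\bar{\mathcal L})(\mathcal L).$$

This equality of ideals is immediate in a basis adapted to the two subspaces. By (C1),

$$\mathcal P=\mathcal P_0+\sum_a\pi^a\mathcal Q_a+\mathcal R,\qquad\mathcal R\in(\bar{\mathcal L})(\mathcal L),$$

with real quadratics $\mathcal Q_a$. Differentiate with respect to $t^a$, and reduce modulo the ideal $\mathcal I=(\mathcal L+\bar{\mathcal L})$. This gives

$$\mathcal Q_a\equiv\sum_j\big(W_{aj}\Xi^j+\overline{W_{aj}\Xi^j}\big)\pmod{\mathcal I}.\tag{C4}$$

For $u\in T^\perp$, (C2) shows that the functional $e\mapsto\langle u,Je\rangle$ is real on $\mathcal E$. It vanishes on $\mathcal L$, and hence on $\bar{\mathcal L}$. It determines $u$, because $J$ is onto. Furthermore,

$$\dim T^\perp=\dim E_0+2m-(d-d_0)=\dim\mathcal E-\dim(\mathcal L+\bar{\mathcal L}).$$

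So these functionals span the annihilator of $\mathcal L+\bar{\mathcal L}$. Consequently, a quadratic $\mathcal Q$ lies in $\mathcal I$ if and only if $\langle\hat Y,J\mathcal Q\rangle=0$ for all $Y\in\operatorname{Sym}^2T^\perp$.

Adding such a $Y$ to $Y_*^a$ preserves (11). By (C4) and optimality,

$$\langle\hat Y,J\mathcal Q_a\rangle=2\operatorname{Re}\sum_jW_{aj}\langle\hat Y,\hat Y_*^j\rangle=0.$$

Hence $\mathcal Q_a\in\mathcal I$. Since $\pi^a\in\mathcal L\cap\bar{\mathcal L}$, we obtain $\pi^a\mathcal Q_a\in(\bar{\mathcal L})(\mathcal L)$. This proves (C3).

### 4. Conclusion of the proof

Fix an operator ordering of $\Xi^j$. For an admissible sequence, put $\phi^j=(\Xi^j-\langle\Xi^j\rangle)\Psi$. Since $\langle\ell^j\rangle=0$,

$$2\operatorname{Re}\langle\eta,\phi\rangle_W=\sum_j\big\langle\bar\ell^j\,\Xi^j+(\Xi^j)^*\ell^j\big\rangle .$$

Use (C3) to rewrite the operator on the right, with the terms from $(\bar{\mathcal L})(\mathcal L)$ ordered as $\bar\ell_1e\,\ell_2$. Three kinds of terms appear.

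* The expectation of $\mathcal P_0$ is $n^{-1/2}$ times a constant determined by $\rho$ and $\mathcal P_0$.
* Reordering produces linear terms, which have mean zero, and $n^{-1/2}$ times fixed quadratic words. The expectations of these words have limits independent of the sequence.
* Each $\langle\bar\ell_1e\,\ell_2\rangle$ is $O(n^{-3/4})$. Indeed, $\|\ell_1\Psi\|=O(n^{-1/2})$, and $\|e\ell_2\Psi\|^2\le\|\ell_2\Psi\|\,\|\bar ee\ell_2\Psi\|=O(n^{-1/2})$.

Thus $\sqrt n\operatorname{Re}\langle\eta,\phi\rangle_W$ has the same limit for every admissible sequence.

For $t_0$, Wick's formula gives $\phi^j=\Phi_0(Y_*^j)\Psi+o(1)$. By (10), (17) and (18), the limit is $\gamma$. Wick's formula also gives $\|\phi\|_W^2\to\gamma$ for every admissible sequence. Apply the Schwarz inequality to the nearly optimal sequence of Section C.1. It yields

$$\gamma\le\sqrt\gamma\,\liminf\sqrt{n\Delta_n},$$

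which proves the lower bound. ∎

## Appendix D: Proofs for Section V

### 1. Proof of Corollary 1

Put $z=\sigma_3-rI$, $v=\tilde G^{-1}(G_{13},G_{23})^T$ and $\lambda=\det G/\det\tilde G$. Completing the square in $G$ gives coordinates of unit weight in which

$$X^\alpha=\sum_{k=1}^2(\tilde G^{1/2})_{\alpha k}(\sigma_k+v_kz)\quad(\alpha=1,2),\qquad X^3=\sqrt\lambda\,z .$$

Here $K=\ker S$ is the third axis, and $|S|=r\sqrt{\det\tilde G}\,I$ on $K^\perp$. This gives the stated value of $C^H$. The matrix $W$ is block diagonal, so (12) splits into a problem for $(Y^1,Y^2)$ and a problem for $Y^3$.

The first problem has value zero. Take $Y^\alpha=wA^\alpha$ with $w\in E_1$, which has zero cost by (10). Then

$$\nabla_1Y^2-\nabla_2Y^1=-2S_{12}w+s(T^1,w)A^2-s(T^2,w)A^1 .$$

As a function of $w$, this equals $-3S_{12}w$ on $\mathbb C^m$, and $-2S_{12}w$ modulo $\mathbb C^m$. The map is therefore invertible, and (11) can be solved.

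For the second problem, put $e_k=\sigma_k+(\tilde G^{-1/2}A)^k$ for $k=1,2$. These vectors have Gram matrix $\mathsf V$ and are orthogonal to $z$. Together with $z$ they span $T^\perp$. The general solution of (11) is

$$Y^3=\frac{\sqrt\lambda}{2r}\,(\sigma_1^2+\sigma_2^2-f),\qquad f\in\operatorname{Sym}^2T^\perp ,$$

where products are taken in $\operatorname{Sym}E_1$. Terms containing $z$ are orthogonal to the other terms and can be dropped.

Let $f=\sum F_{kl}e_ke_l$ with $F$ real symmetric. Using $\langle\sigma_1,\sigma_2\rangle=ir$, the squared Fock norm of the bracket is

$$4(1-r^2)-4(1-r^2)\operatorname{tr}F+2\operatorname{tr}F\mathsf VF\mathsf V .$$

It is minimized at $F=(1-r^2)\mathsf V^{-2}$, which gives (19). Theorem 3 completes the proof. ∎

### 2. Proof of Corollary 2

For $\omega\le1$, the conditions (2) hold with

$$X=(\mathsf x_{12},\mathsf y_{12},\mathsf x_{13}),\qquad S=0,\qquad\Lambda=\operatorname{diag}(\tfrac12,\tfrac12,\tfrac34),\qquad B_{32}=-B_{23}=\omega,$$

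the other entries of $B$ being zero. Hence $d_0=2$ and $R=\operatorname{diag}(1,1-\omega^2)$. The operator $C^{12}=\operatorname{diag}(1,-1,0)$ has variance $1/2$.

For $\omega<1$, the model is of type I, and

$$\kappa=2\sqrt{1-\omega^2}\;\mathrm E|\Omega^{12}|=2\sqrt{(1-\omega^2)/\pi}.$$

For $\omega=1$, it is of type II.

Now let $\omega>1$. Problem (1) is invariant under $X^j\mapsto-PX^jP$ with $P=\operatorname{diag}(1,-1,-1)$. It is also invariant under $(X^1,X^2,X^3)\mapsto(\bar X^1,-\bar X^2,\bar X^3)$. Uniqueness of the minimizer and the constraints force

$$X^1=\mathsf x_{12},\qquad X^2=(1-\omega\beta/2)\,\mathsf y_{12}+\beta\,\mathsf y_{13},\qquad X^3=\mathsf x_{13}$$

for some real $\beta$. The objective is then

$$\tfrac54+\tfrac12(1-\omega\beta/2)^2+\tfrac34\beta^2+\tfrac12|\beta| .$$

For $\omega>1$ its minimizer is positive. Thus $\operatorname{rank}S=2$, $K$ is the first axis, and Theorem 3(a) applies. Since $[X^1,X^3]\ne0$, Remark 1 gives $\gamma>0$. ∎

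## References

1. C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).
2. A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982).
3. M. Hayashi and K. Matsumoto, Asymptotic performance of optimal state estimation in qubit system, J. Math. Phys. **49**, 102101 (2008).
4. J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).
5. K. Yamagata, A. Fujiwara and R. D. Gill, Ann. Statist. **41**, 2197 (2013).
6. Y. Yang, G. Chiribella and M. Hayashi, Commun. Math. Phys. **368**, 223 (2019).
7. N. Ning, Constructive finite-sample collective quantum inference, arXiv:2611.36341.
8. J. Zhang and M. Hayashi, Schur–Weyl reduction of finite-copy precision bounds for multiparameter quantum estimation, arXiv:2610.38299.
9. L. O. Conlon, J. Suzuki, P. K. Lam and S. M. Assad, The gap persistence theorem for quantum multiparameter estimation, arXiv:2208.07386v4 (rate as reported in [11]).
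10. H. Chen, Thermodynamic precision limits in non-Abelian quantum transport, arXiv:2612.37153 (as reported in [11]).
11. T. Aziz, A. Smerzi and D. Wang, Collective measurement size in multiparameter quantum sensing, arXiv:2612.43993.
12. H. Nagaoka, in *Asymptotic Theory of Quantum Statistical Inference*, ed. M. Hayashi (World Scientific, 2005), pp. 100–112.
13. M. Guţă, B. Janssens and J. Kahn, Commun. Math. Phys. **277**, 127 (2008).
14. M. Tsang, Approaching the ultimate limit of quantum multiparameter estimation by many-body physics, arXiv:2603.17955.
15. K. Yamagata, J. Math. Phys. **62**, 062203 (2021).
16. N. Giri and W. von Waldenfels, Z. Wahrscheinlichkeitstheorie verw. Gebiete **42**, 129 (1978).
17. E. Arthurs and J. L. Kelly, Bell Syst. Tech. J. **44**, 725 (1965).
18. I. Rodnianski and B. Schlein, Commun. Math. Phys. **291**, 31 (2009).
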